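# A Short Proof of a Corrected Convergence Theorem for Bregman K-Mappings and Mixed Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

Ali and Harbau (2016) stated that a shrinking projection scheme converges strongly to a common solution of finitely many mixed equilibrium problems and fixed point problems for continuous Bregman quasiasymptotically nonexpansive mappings. We show by an example in the Euclidean plane that the statement is false, and we give a short proof of a corrected theorem. Under their hypotheses, on a bounded closed convex subset of a reflexive Banach space, the iterates converge strongly to a solution of the equilibrium problems. If the averaging weights stay away from 0 and 1, the full conclusion holds after either of two repairs. The first keeps the scheme and imposes a closedness condition on the powers of the mappings, which uniformly Lipschitz mappings satisfy. The second adds no condition on the mappings but uses each power infinitely often.

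## 1. Introduction

Throughout, $E$ is a real reflexive Banach space, $C\subset E$ is nonempty, bounded, closed, and convex, and $F(T)$ is the set of fixed points of $T:C\to C$. The equilibrium problem of Blum and Oettli [1] for $g:C\times C\to\mathbb R$ asks for a point of
$$\mathrm{EP}(g)=\{z\in C: g(z,y)\ge0\ \ \forall y\in C\}.$$
The customary hypotheses are that, for all $x,y,z\in C$,

(C1) $g(x,x)=0$;

(C2) $g(x,y)+g(y,x)\le0$;

(C3) $\limsup_{t\downarrow0}g(x+t(z-x),y)\le g(x,y)$;

(C4) $g(x,\cdot)$ is convex and lower semicontinuous.

Let $\eta:C\times C\to E$, and let $\alpha:E\to\mathbb R$ be positively homogeneous of some degree greater than 1. Following Fang and Huang [2], call $A:C\to E^*$ *relaxed $\eta$-$\alpha$ monotone* if
$$\langle Ax-Ay,\eta(x,y)\rangle\ge\alpha(x-y)\quad\forall x,y\in C,\tag{1}$$
and *$\eta$-hemicontinuous* if each function $t\mapsto\langle A(x+t(y-x)),\eta(x,y)\rangle$ is right continuous at 0. Given also $\psi:C\to\mathbb R$, the *mixed equilibrium problem* is the equilibrium problem for
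$$G(x,y)=g(x,y)+\langle Ax,\eta(y,x)\rangle+\psi(y)-\psi(x).\tag{2}$$

A differentiable convex function $f:E\to\mathbb R$ determines the Bregman distance [3]
$$D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge0.$$
We write $z=P^f_Qx$ when $z$ is the unique minimiser of $D(\cdot,x)$ on $Q$. A mapping $T:C\to C$ with a fixed point is *Bregman quasiasymptotically nonexpansive* if there are numbers $v_k\ge0$ tending to 0 such that
$$D(p,T^kx)\le(1+v_k)D(p,x)\quad\forall p\in F(T),\ x\in C,\ k\ge1.\tag{3}$$

The shrinking projection method is due to Takahashi, Takeuchi, and Kubota [4]. For a nonexpansive mapping in a Hilbert space it reads
$$\begin{aligned}
y_n&=\beta_nx_n+(1-\beta_n)Tx_n,\\
C_{n+1}&=\{z\in C_n:\|z-y_n\|\le\|z-x_n\|\},\\
x_{n+1}&=P_{C_{n+1}}x_0.
\end{aligned}$$
Kimura and Takahashi [5] derived convergence of the iterates from the nesting of the sets $C_n$ and identified the limit afterwards, and we follow that order. Reich and Sabach [6] gave a Bregman version of the method. Bauschke, Chen, and Wang [7] showed that a closedness property in the norm topology suffices to identify the limit, and Chen, Bi, and Su [8] used the corresponding notion of a uniformly closed sequence of mappings. Recently, Uba [9] treated countable families by activating each member infinitely often.

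Ali and Harbau [10] combined the method with a Bregman form of the K-mapping of Kangtunyakarn and Suantai [11]. Their scheme is (9) below with $k_n=n$. Their main theorem [10, Theorem 21] asserts that it converges to $P^f_{\mathcal F}x_0$, where $\mathcal F$ is the set of common solutions.

That theorem cannot be proved at full strength: Example 8 satisfies all its hypotheses and violates its conclusion. We prove Theorem 5 in its place. Part (i) needs only the original hypotheses and gives strong convergence to a solution of the equilibrium problems. Part (ii) recovers the whole conclusion, for weights bounded away from 0 and 1, in two cases. One assumes uniform closedness of the powers, as in [8]. The other applies recurrent activation, as in [9], to the exponents and covers every mapping allowed in [10]. No result of [10] is used.

## 2. Preliminaries

The function $f$ is *strongly coercive* if $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. It is *totally convex at $u$* if
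$$\nu(u,\varepsilon):=\inf\{D(z,u):\|z-u\|=\varepsilon\}>0\quad\forall\varepsilon>0.$$
The following hypotheses are in force from now on.

**(H1)** $f:E\to\mathbb R$ is a strongly coercive Legendre function (see [12]), bounded on bounded sets, and Fréchet differentiable and totally convex at each point.

**(H2)** For $1\le j\le m$, the bifunction $g_j$ satisfies (C1)–(C4), $\psi_j:C\to\mathbb R$ is convex and lower semicontinuous, and $A_j$ is $\eta$-hemicontinuous and relaxed $\eta$-$\alpha$ monotone. For all $x,y\in C$, the function $\langle A_jx,\eta(\cdot,y)\rangle$ is convex and lower semicontinuous, and
$$\eta(x,y)+\eta(y,x)=0,\qquad\alpha(x-y)+\alpha(y-x)\ge0.$$
We write $G_j$ for the corresponding bifunction (2).

**(H3)** For $1\le i\le N$, the mapping $T_i:C\to C$ is continuous and satisfies (3) with constants $v_{k,i}\ge0$ tending to 0, and
$$\mathcal F:=\bigcap_{i=1}^NF(T_i)\cap\bigcap_{j=1}^m\mathrm{EP}(G_j)\ne\emptyset.$$

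All of this is assumed in [10, Theorem 21]. The condition on $\alpha$ is misprinted in [10], and we give it in the form used there.

We need the following standard consequences of (H1); see [12, 13]. The map $\nabla f:E\to E^*$ is a bijection with inverse $\nabla f^*$, where $f^*$ is the Fenchel conjugate. On each bounded set there is a constant $L$ such that $f$ is $L$-Lipschitz and $\|\nabla f\|\le L$, so that $D(x,y)\le2L\|x-y\|$ there. By reflexivity, coercivity, and strict convexity, $P^f_Qx$ exists for every nonempty closed convex $Q\subset E$.

Expanding the definition of $D$ gives the three-point identity
$$D(p,w)=D(p,z)+D(z,w)+\langle\nabla f(z)-\nabla f(w),p-z\rangle.\tag{4}$$
For $a,b\in E$ and $\lambda\in[0,1]$, put
$$M_\lambda(a,b)=\nabla f^*\big(\lambda\nabla f(a)+(1-\lambda)\nabla f(b)\big).$$
The first lemma is a weighted form of the usual projection inequality.

**Lemma 1.** *Let $Q\subset E$ be closed and convex, $p\in Q$, and $s=P^f_QM_\lambda(a,b)$. Then*
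$$D(p,s)+\lambda D(s,a)+(1-\lambda)D(s,b)\le\lambda D(p,a)+(1-\lambda)D(p,b).$$

*Proof.* Let $w=M_\lambda(a,b)$. By (4), the right side minus the left side is $\langle\nabla f(s)-\nabla f(w),p-s\rangle$. This is the derivative of $D(\cdot,w)$ at $s$ in the direction $p-s$. It is nonnegative because $s$ minimises $D(\cdot,w)$ on $Q$. □

The second lemma adapts the argument of Šmulian's differentiability criterion. See [13, 14] for related pointwise results.

**Lemma 2.** *Let $a_n\to u$, and let $\{z_n\}$ be any sequence in $E$. Then $D(a_n,z_n)\to0$ if and only if $z_n\to u$, and in that case $\nabla f(z_n)\to\nabla f(u)$. In particular, $\nabla f$ and $D$ are continuous.*

*Proof.* If $z_n\to u$, then $D(a_n,z_n)\le2L\|a_n-z_n\|\to0$.

Conversely, suppose $D(a_n,z_n)\to0$. The inequality $D(a_n+v,z_n)\ge0$ says that
$$\langle\nabla f(z_n),v\rangle\le f(a_n+v)-f(a_n)+D(a_n,z_n).$$
Subtract $\langle\nabla f(u),v\rangle$ and take the supremum over $\|v\|=t\in(0,1]$. With $L$ chosen for a large ball,
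$$t\|\nabla f(z_n)-\nabla f(u)\|\le\sup_{\|v\|=t}D(u+v,u)+2L\|a_n-u\|+D(a_n,z_n).$$
The supremum is $o(t)$ by Fréchet differentiability. Dividing by $t$ and letting first $n\to\infty$ and then $t\to0$ gives $\nabla f(z_n)\to\nabla f(u)$.

If $\|z_n-u\|\ge\varepsilon>0$, then
$$0<\frac{\nu(u,\varepsilon)}{\varepsilon}\le\frac{D(z_n,u)}{\|z_n-u\|}\le\|\nabla f(z_n)-\nabla f(u)\|.$$
The middle inequality holds because $D(\cdot,u)$ is convex and vanishes at $u$. The last is a consequence of (4) with $p=w=u$ and $z=z_n$. Hence $\|z_n-u\|\ge\varepsilon$ for only finitely many $n$. □

## 3. Main Results

We begin with the equilibrium step. The proof combines Minty's segment argument [15], as used in [1, 2], with the separation argument of Fan, Glicksberg, and Hoffman [16].

**Lemma 3.** *Let $G$ be one of the $G_j$.*

(a) *$G$ satisfies (C1), (C2), and (C4).*

(b) *Let $h:E\to\mathbb R$ be differentiable and $z\in C$. If $G(y,z)\le h(y)-h(z)$ for all $y\in C$, then $G(z,y)+\langle\nabla h(z),y-z\rangle\ge0$ for all $y\in C$.*

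(c) *For $w\in E$ and $r>0$, exactly one point $z\in C$, denoted by $R^G_rw$, satisfies*
$$G(z,y)+\frac1r\langle\nabla f(z)-\nabla f(w),y-z\rangle\ge0\quad\forall y\in C.\tag{5}$$
*For this point,*
$$D(p,z)+D(z,w)\le D(p,w)\quad\forall p\in\mathrm{EP}(G).\tag{6}$$

*Proof.* (a) Since $\eta(x,x)=0$, conditions (C1) and (C4) follow from (H2). The left side of (1) is symmetric in $x$ and $y$, so
$$G(x,y)+G(y,x)\le-\langle Ax-Ay,\eta(x,y)\rangle\le-\tfrac12\big(\alpha(x-y)+\alpha(y-x)\big)\le0.$$

(b) Put $y_t=z+t(y-z)$ for $0<t<1$. Convexity gives
$$\begin{aligned}
0=g(y_t,y_t)&\le t\,g(y_t,y)+(1-t)g(y_t,z),\\
-\langle Ay_t,\eta(z,y_t)\rangle=\langle Ay_t,\eta(y_t,z)\rangle&\le t\langle Ay_t,\eta(y,z)\rangle,\\
\psi(y_t)-\psi(z)&\le t\big(\psi(y)-\psi(z)\big).
\end{aligned}$$
Substitute these in $0\le-G(y_t,z)+h(y_t)-h(z)$ and divide by $t$:
$$0\le\frac{g(y_t,y)}{1-t}+\langle Ay_t,\eta(y,z)\rangle+\psi(y)-\psi(z)+\frac{h(y_t)-h(z)}t.$$
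Now let $t\downarrow0$, using (C3) and $\eta$-hemicontinuity.

(c) Put $h=D(\cdot,w)/r$ and $B(y,z)=G(y,z)+h(z)-h(y)$. Then $B$ satisfies (C2) and (C4). By (b), existence follows once we find $z\in C$ with $B(y,z)\le0$ for all $y\in C$.

Suppose there is no such $z$. Then the relatively weakly open sets $\{z\in C:B(y,z)>\varepsilon\}$, with $y\in C$ and $\varepsilon>0$, cover the weakly compact set $C$. So there are $y_1,\dots,y_q\in C$ and $\varepsilon>0$ with $\max_kB(y_k,z)>\varepsilon$ for all $z\in C$. Thus the convex set
$$\{\xi\in\mathbb R^q:\text{for some }z\in C,\ \xi_k\ge B(y_k,z)\text{ for all }k\}$$
is disjoint from $(-\infty,\varepsilon)^q$. Separating the two sets gives $\lambda_k\ge0$ with sum 1 such that $\sum_k\lambda_kB(y_k,z)\ge\varepsilon$ on $C$. At $z=\sum_l\lambda_ly_l$, conditions (C4) and (C2) yield the contradiction
$$\varepsilon\le\sum_{k,l}\lambda_k\lambda_lB(y_k,y_l)\le0.$$

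If $z$ and $z'$ both solve (5), test each against the other and add. This gives $D(z,z')+D(z',z)\le0$, so $z=z'$. Finally, if $p\in\mathrm{EP}(G)$, then $G(z,p)\le-G(p,z)\le0$. By (5), the last term of (4) is nonnegative, which proves (6). □

**Definition 4.** Fix positive integers $k_n$, weights $\alpha_{n,i},\beta_n\in(0,1)$, and numbers $r_n$ with $\inf_nr_n>0$. The *Bregman K-mapping* is $K_n=S_{n,N}$, where $S_{n,0}x=x$ and
$$S_{n,i}x=P^f_CM_{\alpha_{n,i}}\big(T_i^{k_n}S_{n,i-1}x,\ S_{n,i-1}x\big),\quad1\le i\le N.\tag{7}$$
Put
$$t_n=\prod_{i=1}^N(1+\alpha_{n,i}v_{k_n,i})-1.\tag{8}$$
Starting from $x_1=x_0\in C$ and $C_1=C$, define for $n\ge1$
$$\begin{aligned}
y_n&=M_{\beta_n}(x_n,K_nx_n),\\
u_{n,j}&=R^{G_j}_{r_n}y_n\quad(1\le j\le m),\\
\theta_n&=(1-\beta_n)\,t_n\sup_{p\in\mathcal F}D(p,x_n),\\
C_{n+1}&=\{z\in C_n:D(z,u_{n,j})\le D(z,x_n)+\theta_n\ \ \forall j\},\\
x_{n+1}&=P^f_{C_{n+1}}x_0.
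\end{aligned}\tag{9}$$
For $k_n=n$ this is the scheme of [10, Theorem 21].

We say that $T$ has *uniformly closed powers* if, for sequences $\{z_n\}\subset C$,
$$z_n\to u\ \text{ and }\ T^nz_n\to u\quad\Longrightarrow\quad Tu=u.\tag{10}$$

**Theorem 5.** *Assume (H1)–(H3), and let the parameters be as in Definition 4, with $\{k_n\}$ unbounded.*

(i) *Scheme (9) is well defined, and $\{x_n\}$ converges strongly to a point $u\in\bigcap_j\mathrm{EP}(G_j)$. Moreover, $u=P^f_{\mathcal F}x_0$ if and only if $u\in\bigcap_iF(T_i)$.*

(ii) *Suppose in addition that*
$$\limsup_n\beta_n<1,\qquad\liminf_n\alpha_{n,i}(1-\alpha_{n,i})>0\quad(1\le i\le N).\tag{11}$$
*Then $x_n\to P^f_{\mathcal F}x_0$ in each of the following cases:*

- (a) *$k_n=n$ and every $T_i$ has uniformly closed powers;*
- (b) *every positive integer occurs infinitely often in $\{k_n\}$, as in $1;\,1,2;\,1,2,3;\dots$*

*Proof.* **Step 1: the basic inequality.** Suppose $x_n\in C$ has been constructed. Write $s_{n,i}=S_{n,i}x_n$ and
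$$e_{n,i}=\alpha_{n,i}D(s_{n,i},T_i^{k_n}s_{n,i-1})+(1-\alpha_{n,i})D(s_{n,i},s_{n,i-1})\ge0.$$
Lemma 1 and (3) give
$$D(p,s_{n,i})+e_{n,i}\le(1+\alpha_{n,i}v_{k_n,i})D(p,s_{n,i-1})\quad\forall p\in F(T_i).\tag{12}$$
Let $p\in\mathcal F$. The factors in (12) are at least 1, so induction on $i$ gives
$$D(p,s_{n,N})+\sum_ie_{n,i}\le(1+t_n)D(p,x_n).$$
Lemma 1 with $Q=E$ gives
$$D(p,y_n)+(1-\beta_n)D(y_n,s_{n,N})\le\beta_nD(p,x_n)+(1-\beta_n)D(p,s_{n,N}).$$
Combining these with (6), we obtain
$$D(p,u_{n,j})+D(u_{n,j},y_n)+(1-\beta_n)\Big[D(y_n,s_{n,N})+\sum_ie_{n,i}\Big]\le D(p,x_n)+\theta_n.\tag{13}$$
The function $D(\cdot,u_{n,j})-D(\cdot,x_n)$ is continuous and affine. By (13) and induction, every $C_n$ is therefore closed and convex and contains $\mathcal F$. So the scheme is well defined.

**Step 2: convergence.** The numbers $D(x_n,x_0)$ are bounded and nondecreasing. Let $d$ be their limit. The sets $\{z\in C_n:D(z,x_0)\le d\}$ are nonempty, weakly compact, and nested, so they have a common point $u$. Lemma 1 with $a=b=x_0$ gives
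$$D(z,x_n)+D(x_n,x_0)\le D(z,x_0)\quad\forall z\in C_n.\tag{14}$$
Taking $z=u$ yields $D(u,x_n)\le d-D(x_n,x_0)\to0$. Hence $x_n\to u$ by Lemma 2.

Taking $z=p\in\mathcal F$ in (14) and passing to the limit yields $D(p,u)+D(u,x_0)\le D(p,x_0)$. Thus $u=P^f_{\mathcal F}x_0$ exactly when $u\in\mathcal F$.

**Step 3: the equilibrium problems.** Let $J$ be any infinite set of indices along which $k_n\to\infty$. Limits in this step and the next are taken along $J$.

Since $D$ is bounded on $C\times C$, we have $\theta_n\to0$. Since $u\in C_{n+1}$,
$$D(u,u_{n,j})\le D(u,x_n)+\theta_n\to0,$$
and so $u_{n,j}\to u$. Fix $p\in\mathcal F$. The first term of (13) and its right side both tend to $D(p,u)$. Therefore
$$D(u_{n,j},y_n)\to0,\qquad(1-\beta_n)\Big[D(y_n,s_{n,N})+\sum_ie_{n,i}\Big]\to0.\tag{15}$$
Lemma 2 gives $y_n\to u$. For $y\in C$, condition (C2) and (5) now give
$$G_j(y,u_{n,j})\le\frac1{r_n}\langle\nabla f(u_{n,j})-\nabla f(y_n),y-u_{n,j}\rangle\to0.$$
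By lower semicontinuity, $G_j(y,u)\le0$. Lemma 3(b) with $h=0$ shows that $u\in\mathrm{EP}(G_j)$. This proves (i).

**Step 4: the intermediate points.** Assume (11). By (15), each of
$$D(y_n,s_{n,N}),\qquad D(s_{n,i},s_{n,i-1}),\qquad D(s_{n,i},T_i^{k_n}s_{n,i-1})$$
tends to 0. Lemma 2 gives first $s_{n,N}\to u$ and then, for $i=N,\dots,1$ in turn,
$$s_{n,i-1}\to u,\qquad T_i^{k_n}s_{n,i-1}\to u\qquad(n\in J).\tag{16}$$

**Step 5: the fixed point problems.** In case (a), take $J=\mathbb N$. Then (16) and (10) give $T_iu=u$ for all $i$.

In case (b), argue by induction on $i$, and suppose that $T_lu=u$ for all $l<i$. Applying (12) with $p=u$ to these $l$ gives $D(u,s_{n,i-1})\le(1+t_n)D(u,x_n)$. As $\{t_n\}$ is bounded, $s_{n,i-1}\to u$ along the whole sequence. Each power $T_i^q$ is continuous and each exponent $q$ recurs, so we can choose $n_1<n_2<\cdots$ with
$$k_{n_q}=q,\qquad\|T_i^qs_{n_q,i-1}-T_i^qu\|<1/q.$$
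By (16) with $J=\{n_1,n_2,\dots\}$, we get $T_i^qu\to u$. Hence $T_iu=\lim_qT_i^{q+1}u=u$.

In both cases, (ii) now follows from (i). □

Two familiar conditions make the original scheme converge as intended.

**Corollary 6.** *Assume (H1)–(H3) and (11), and let $k_n=n$. Suppose that for each $i$, either the family $\{T_i^n\}_{n\ge1}$ is equicontinuous at every point of $C$ (for instance, $T_i$ is uniformly Lipschitz), or $\sup_{x\in C}\|T_i^{n+1}x-T_i^nx\|\to0$. Then the iterates (9) converge strongly to $P^f_{\mathcal F}x_0$.*

*Proof.* Let $z_n\to u$ and $T_i^nz_n\to u$. In the first case $T_i^nu\to u$, so $T_iu=u$ by continuity. In the second case $T_iu=\lim T_i^{n+1}z_n=u$. Thus (10) holds. □

Neither (10) nor the condition on $\alpha_{n,i}$ can be omitted. In both examples below, $E$ is Euclidean and
$$\begin{gathered}
f=\tfrac12|\cdot|^2,\quad m=1,\quad g_1=0,\quad A_1=0,\quad\psi_1=0,\\
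\eta(x,y)=x-y,\quad\alpha\equiv0,\quad r_n=1,\quad\beta_n=\tfrac12,\quad v_{k,i}=0.
\end{gathered}$$
These data meet every requirement that [10, Theorem 21] places on them. Scheme (9) becomes
$$u_{n,1}=y_n=\tfrac12(x_n+K_nx_n),\qquad C_{n+1}=\{z\in C_n:|z-y_n|\le|z-x_n|\},$$
and $x_{n+1}$ is the point of $C_{n+1}$ nearest to $x_0$.

The first example concerns the condition on $\alpha_{n,i}$ in (11). That condition is absent from the statement of [10, Theorem 21], although the proof of [10, Lemma 20] uses it.

**Example 7.** Let $C=[-1,1]\subset\mathbb R$, $N=2$, $T_1=T_2=-I$, $x_0=1$, and $\alpha_{n,1}=\alpha_{n,2}=a_n$. Then $\mathcal F=\{0\}$ and (10) holds. For even $k_n$ we have $K_n=I$ and $x_{n+1}=x_n$. For odd $k_n$ we have $K_n=(1-2a_n)^2I$ and
$$x_{n+1}=\big(1-a_n(1-a_n)\big)x_n.$$
If $a_n=2^{-n}$, or if $a_n=1-2^{-n}$, then $\sum a_n(1-a_n)<\infty$ and $\lim x_n>0$.

The second example disproves [10, Theorem 21] even when all weights equal $1/2$.

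**Example 8.** Identify $\mathbb R^2$ with $\mathbb C$. Put
$$b_n=1+(7/8)^n,\qquad C=\{z:|z|\le b_1\},\qquad\mu_n=b_n^{-1/n}\exp\big(2\pi\mathrm i\lfloor n/2\rfloor/n\big).$$
Then $|\mu_n|<1$, $\mu_n^n=1/b_n$, and $\mu_n\to-1$.

We claim that the radii $b_n^{l/n}$, for $n\ge1$ and $1\le l\le n$, are pairwise distinct. If $b_n^{l/n}=b_{n'}^{l'/n'}$, then $b_n^{ln'}=b_{n'}^{l'n}$. In lowest terms these rational numbers have denominators $8^{nn'l}$ and $8^{nn'l'}$, so $l=l'$. Since $b_n^{1/n}$ is strictly decreasing, $n=n'$ as well.

The $n$ radii belonging to the index $n$ lie in $(1,b_n]$. Hence all the radii can be arranged in one sequence decreasing from $b_1$ to 1. Define $\mu:[0,b_1]\to\mathbb C$ by
$$\mu=-1\ \text{ on }[0,1],\qquad\mu(b_n^{l/n})=\mu_n\quad(1\le l\le n),$$
with affine interpolation between consecutive radii. Since $\mu_n\to-1$ and each index has finitely many radii, $\mu$ is continuous. Also $|\mu|<1$ on $(1,b_1]$. Set
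$$Tz=\mu(|z|)\,z.$$
Then $T:C\to C$ is continuous, $F(T)=\{0\}$, and $|Tz|\le|z|$. So (3) holds with $v_k=0$. A point of modulus $b_n^{l/n}$ is multiplied by $\mu_n$, and its image has modulus $b_n^{(l-1)/n}$. Therefore
$$T^nb_n=\mu_n^nb_n=1.$$

Run (9) with $N=1$, $T_1=T$, $k_n=n$, $\alpha_{n,1}=1/2$, and $x_0=b_1$. We show by induction that
$$x_n=b_n,\qquad C_n=\{z\in C:\operatorname{Re}z\le b_n\}.$$
This holds for $n=1$. If it holds for $n$, then $K_nx_n=(1+b_n)/2$ and $y_n=(1+3b_n)/4<x_n$. The new constraint is
$$\operatorname{Re}z\le\frac{x_n+y_n}2=\frac{1+7b_n}8=b_{n+1},$$
so $x_{n+1}=b_{n+1}$. Consequently $x_n\to1$, whereas $T(1)=-1$ and $P^f_{\mathcal F}x_0=0$.

The same iterates disprove Corollaries 23–25 of [10] and, with $\beta_n=3/4$, Corollary 22.

*Remark 9.* Theorem 5 and its proof compare with earlier work as follows.

(1) The step of [10] that fails in Example 8 comes just after equation (126) there. Closedness of each single mapping $K_n$ is applied to the relations $x_n\to u$ and $K_nx_n\to u$, in which the mapping changes with $n$.

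(2) Both [10] and the recent paper [9] estimate Bregman averages with a modulus of uniform convexity of $f^*$ and return to $E$ through uniform continuity of $\nabla f^*$. Here the remainders in Lemma 1 are themselves Bregman distances. They add up to the single inequality (13), and Lemma 2 carries convergence from each point to the next. Pointwise Fréchet differentiability and pointwise total convexity therefore suffice.

(3) The proof does not need the KKM theorem, continuity of the Bregman projection, a description of $F(K_n)$, or closedness and convexity of the solution sets. It also dispenses with two hypotheses of [10, Theorem 21]: weak lower semicontinuity of $\alpha$ and condition (v).
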